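\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Medoids in $n^{4/3}$ distance evaluations, and no fewer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the average distances of $n$ points are spread uniformly, the bandit algorithm \texttt{Med-dit} finds the exact medoid with $O(n^{3/2}\log^{1/2}n)$ distance evaluations. We show that for distances of negative type, which include the $\ell_1$, Euclidean and cosine distances, the optimal number is $\Theta(n^{4/3})$. The lower bound holds for every adaptive randomized algorithm. More generally, we determine the optimal number, up to logarithmic factors, for every sequence of gaps between the average distances. We also determine the value of adaptivity. Three batches of evaluations reach the exponent $4/3$, whereas for general metrics $r$ batches give exactly the exponent $1+1/(2-2^{1-r})$.
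\end{abstract}

\section{INTRODUCTION}

The medoid of a dataset is the member whose average distance to the other members is smallest. It serves as a cluster representative when the representative has to be an actual data point. In high dimension a single distance is expensive, so medoid algorithms are compared by the number of distances they evaluate. Some datasets force a constant fraction of all $\binom n2$ evaluations, and guarantees are therefore stated in terms of the gaps between the average distances.

The usual benchmark takes the average distances to be i.i.d.\ uniform on an interval. On this benchmark \texttt{RAND} \cite{rand}, which samples equally for all points, takes $O(n^2)$ evaluations. \texttt{TOPRANK} \cite{toprank} adds a second pass over the promising points and takes $O(n^{5/3}\log^{4/3}n)$. Bagaria, Kamath, Ntranos, Zhang and Tse \cite{meddit} treat each point as a bandit arm. Their algorithm \texttt{Med-dit} spends about $\min\{n,\sigma^2/\Delta^2\}$ evaluations on a point whose gap is $\Delta$ and whose distances have variance $\sigma^2$. This gives $O(n^{3/2}\log^{1/2}n)$ on the benchmark.

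Baharav and Tse \cite{corrsh} share the samples between arms. This replaces $\sigma$ by the spread of a difference of two distances, and the exponent stays at $3/2$ when that spread is constant. They raise the question of a lower bound, noting that only $\Omega(n)$ is known once an algorithm may choose both endpoints of a query. \texttt{trimed} \cite{trimed} also has exponent $3/2$, with a factor exponential in the dimension. For approximate medoids in general metrics, Indyk \cite{indyk} gives an $O(n/\epsilon^2)$ algorithm. Chang \cite{chang1,chang2} proves lower bounds for algorithms that are deterministic or never err.

In this paper we determine how far the guarantee of \texttt{Med-dit} can be improved for distances of \emph{negative type}. This class contains the $\ell_1$ and cosine distances used in the main experiments of \cite{meddit}, as well as the Euclidean distance. Scale the distances to be at most $1$, and let $\Delta_k$ be the $k$-th smallest gap. We show that the optimal number of evaluations is, up to logarithmic factors,
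\begin{equation}\label{eq:H}
H\triangleq n+\max_{2\le k\le n}\ \min\Big\{kn,\ \ \frac{k\sigma^2}{\Delta_k^2},\ \ \frac{k}{\Delta_k}+\frac{1}{\Delta_k^2}\Big\}.
\end{equation}
The first two entries of the minimum are the bound of \texttt{Med-dit}. The third says that the quadratic price $1/\Delta_k^2$ can be paid once for all $k$ contenders. Our main lower bound says that it cannot be avoided.

On the benchmark we obtain the exact order $\Theta(n^{4/3})$. Table~\ref{tab} adds the effect of limiting the number of adaptive batches. For general metrics, \texttt{RAND}, \texttt{TOPRANK} and \texttt{Med-dit} each have the best exponent that their adaptivity allows.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Batches & General metrics & Negative type\\
\midrule
$1$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
$2$ & $\Theta(n^{5/3})$ & $\Theta(n^{3/2})$\\
fixed $r\ge3$ & $\Theta(n^{1+1/(2-2^{1-r})})$ & $\Omega(n^{4/3})$ and $O(n^{4/3}\log^{1/3}n)$\\
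unlimited & $\Theta(n^{3/2})$ & $\Theta(n^{4/3})$\\
\bottomrule
\end{tabular}
\caption{Distance evaluations needed to find the medoid with probability $0.99$ when the average distances are evenly spread (Section~\ref{sec:models}).}
\label{tab}
\end{table}

The idea behind the algorithm is that distances to $b$ random landmarks predict the other distances with mean squared error $O(1/b)$. The predictions cost $nb$ evaluations, and only their errors need to be sampled. Sampling then resolves gaps down to $1/\sqrt{nb}$. On the benchmark this leaves $\sqrt{n/b}$ points to be evaluated exactly, and the two costs balance at $b=n^{1/3}$.

The prediction is a Nystr\"om approximation \cite{nystrom}. We use it as a control variate, as in \cite{oates,hutch}, and arrange it in levels, as in multilevel Monte Carlo \cite{heinrich}. Kernel thinning \cite{kt,compress} offers a similar trade-off between cost and accuracy, with further logarithmic factors and adaptive queries.

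For the lower bound we hide $n^{1/3}$ clusters whose sizes agree up to sampling noise. Finding the largest requires locating a constant fraction of the points, at about $n^{1/3}$ evaluations each. Hidden clusters were used for kernel query lower bounds in \cite{fwy}, and our change of measure follows the bandit literature \cite{mt}.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:alg} gives the algorithm, which we call \texttt{Med-cascade}, and Section~\ref{sec:lb} gives the lower bounds. Appendix~\ref{app} completes the proof of Table~\ref{tab}.

\section{PROBLEM FORMULATION}\label{sec:prob}

A dataset is a symmetric matrix of distances $d_{ij}\in[0,1]$, $i,j\in[n]$, with $d_{ii}=0$. The average distance of point $i$ is $\mu_i\triangleq\frac1{n-1}\sum_{j\ne i}d_{ij}$, and a medoid attains $\mu^*\triangleq\min_i\mu_i$. The gaps $\mu_i-\mu^*$, in increasing order, are $0=\Delta_1\le\Delta_2\le\dots\le\Delta_n$.

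We let $\sigma\in(0,1]$ be a known bound on the standard deviation of each list $(d_{ij})_{j\neq i}$, as in the finite-variance version of \texttt{Med-dit} \cite{meddit}. The value $\sigma=1$ is always valid. Throughout, $n$ is sufficiently large.

\begin{definition}
An algorithm learns about the dataset only by evaluating entries $d_{ij}$ of its choice. It \emph{succeeds within $T$ evaluations} if it returns a medoid after evaluating at most $T$ entries. A \emph{batch} is a set of entries that are all chosen before any of them is seen.
\end{definition}

\begin{definition}
A dataset has \emph{negative type} if $d_{ij}=\|\phi_i-\phi_j\|^2$ for some vectors $\phi_i$ in a Euclidean space.
\end{definition}

The $\ell_1$, Euclidean, squared Euclidean and cosine distances have negative type in every dimension \cite{dl}. The vectors $\phi_i$ appear only in the analysis. Our hard datasets come from the next two examples.

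\begin{example}[Cluster distances]\label{ex:cluster}
Partition $[n]$ into clusters, and let $\mathrm{cl}(i)$ be the cluster of $i$. For $a_1,\dots,a_n\in[0,\frac12]$ and $0<\eta\le\frac14$, set
\begin{equation}\label{eq:cluster}
d_{ij}=1-a_ia_j-\eta\,\mathbf 1\{\mathrm{cl}(i)=\mathrm{cl}(j)\},\qquad i\ne j.
\end{equation}
Let $e_0$, the $e_{\mathrm{cl}(i)}$ and the $f_i$ be orthonormal. Then \eqref{eq:cluster} is the cosine distance between the unit vectors $a_ie_0+\sqrt\eta\,e_{\mathrm{cl}(i)}+\sqrt{1-a_i^2-\eta}\,f_i$.

It is also an $\ell_1$ distance, being the sum of two such distances. The first is $\frac12\E|\xi_i-\xi_j|$ for independent $\xi_i\sim\mathrm{Bernoulli}(a_i)$. The second is the path length in a tree where each cluster hangs from the root by an edge of length $\eta/2$, and point $i$ hangs from its cluster by an edge of length $(1-a_i-\eta)/2$.
\end{example}

\begin{example}[Two-level distances]\label{ex:two}
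Divide the points into \emph{candidates}, with $a_i=\alpha\triangleq\frac12$, and \emph{references}, with $a_i=\alpha'\triangleq\frac12-\frac\sigma4$. Suppose that each cluster has at most one candidate, that each point has at most $s$ cluster-mates, and that
\begin{equation}\label{eq:adm}
\eta\le\tfrac14,\qquad \eta\sqrt{s/(n-1)}\le\sigma/40 .
\end{equation}
Every row of \eqref{eq:cluster} then has standard deviation at most $\sigma/8+\sigma/40\le\sigma$. Without the cluster term, the average distance of a reference exceeds that of a candidate by
\[
(\alpha-\alpha')\Big(\sum\nolimits_ja_j-\alpha-\alpha'\Big)\Big/(n-1)\ge\sigma/20 .
\]
Each cluster-mate lowers an average distance by $\eta/(n-1)$. Hence every reference has gap at least $\sigma/40$, and \emph{the medoid is the candidate with the most cluster-mates}.

This dataset is Euclidean as well. Put $X=1-\alpha^2$, $Y=1-\alpha\alpha'$, $Z=1-\alpha'^2$, and define $\gamma,\lambda,\lambda'\ge0$ by
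\begin{gather*}
\gamma^2=Y^2-\tfrac12(X^2+Z^2)=(\alpha-\alpha')^2\big(1-\tfrac12(\alpha+\alpha')^2\big),\\
\lambda'^2=\eta Z-\eta^2/2,\qquad \lambda\lambda'=\eta Y-\eta^2/2 .
\end{gather*}
Then $\lambda^2\le\lambda'^2\le\eta\le X^2/2\le Z^2/2$. Place candidate $i$ at $\gamma e_0+\lambda e_{\mathrm{cl}(i)}+\sqrt{X^2/2-\lambda^2}\,f_i$ and reference $j$ at $\lambda'e_{\mathrm{cl}(j)}+\sqrt{Z^2/2-\lambda'^2}\,f_j$. The distances are $X,Y,Z$ between clusters and $Y-\eta,Z-\eta$ within them, as required.
\end{example}

\subsection{Two Models for the Gaps}\label{sec:models}

A random dataset follows the \emph{uniform model} if $\mu_1,\dots,\mu_n$ are i.i.d.\ uniform on a fixed interval $[c_0,c_1]$. This is the benchmark of \cite{meddit}. Probabilities in this model include the draw of the dataset, and constants may depend on $c_1-c_0$.

A fixed dataset is \emph{evenly spread} if $\Delta_k\ge(k-1)/(100n)$ for all $k$. In both models, for every $s>0$,
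\begin{equation}\label{eq:spread}
\E\sum_{k\ge2}\min\{1,s^2/\Delta_k^2\}=O(ns).
\end{equation}
For evenly spread data, compare the sum with $\int_0^\infty\min\{1,s^2/x^2\}\,dx=2s$. In the uniform model, given $\mu^*$, the other gaps are uniform on $[0,c_1-\mu^*]$. The left side is thus at most $2s(n-1)\,\E[1/(c_1-\mu^*)]=2ns/(c_1-c_0)$.

\section{ALGORITHM}\label{sec:alg}

In this section the dataset has negative type. We first estimate the average distances of $k$ points together.

\begin{lemma}\label{lem:est}
Let $S\subseteq[n]$ have $k\ge1$ points, and let $B\ge1$. One batch of
\[
O\big(n+k\sqrt B+B\log(2+kn/B)\big)
\]
evaluations yields estimates with $\E(\hat\mu_i-\mu_i)^2\le216/B$ for every $i\in S$.
\end{lemma}

\begin{proof}
If $B>kn$ we evaluate the $k$ rows in full, so assume $B\le kn$. Translate so that $\phi_1=0$, and put
\[
u_i=(d_{1i},\,1,\,-2\phi_i),\qquad \psi_j=(1,\,d_{1j},\,\phi_j).
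\]
Then $d_{ij}=\ip{u_i}{\psi_j}$, $\|u_i\|^2\le6$ and $\|\psi_j\|^2\le3$. Given the first row of distances, one evaluation also reveals
\[
\ip{\psi_j}{\psi_{j'}}=1+d_{1j}d_{1j'}+\tfrac12(d_{1j}+d_{1j'}-d_{jj'}).
\]

\emph{The estimator.} Let $a=\lfloor\log_2\max\{1,B/n\}\rfloor$ and $b=\lfloor\log_2\min\{k,\sqrt B\}\rfloor$. Since $B\le kn\le n^2$, we have $a\le b$. Draw landmarks $J_1,\dots,J_{2^{b+1}}$ uniformly from $[n]$. Let $P_t$ be the orthogonal projection onto the span of $\psi_{J_1},\dots,\psi_{J_t}$.

For each level $l=a,\dots,b$, draw $t_l$ uniformly from $\{2^l,\dots,2^{l+1}-1\}$, and draw a list $R_l$ of $M_l=\lceil B/2^l\rceil$ uniform points. All draws are independent. With $\Pi_l=P_{t_l}$ and $\Pi_{b+1}=I$, define
\[
\hat\mu_i=\frac n{n-1}\Big[\frac1n\sum_{j=1}^n\ip{\Pi_au_i}{\psi_j}+\sum_{l=a}^b\frac1{M_l}\sum_{j\in R_l}\ip{(\Pi_{l+1}-\Pi_l)u_i}{\psi_j}\Big].
\]

\emph{The cost.} We have $\ip{P_tu_i}{\psi_j}=x^\top G^+y$, where $x=(d_{iJ_s})_{s\le t}$, $y=(\ip{\psi_{J_s}}{\psi_j})_{s\le t}$, and $G^+$ is the pseudo-inverse of the Gram matrix of $\psi_{J_1},\dots,\psi_{J_t}$. Besides the first row, it therefore suffices to evaluate:
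\begin{itemize}
\item the landmarks against each other and against $S$, at most $4B+2k\sqrt B$ entries;
\item all points against the first $t_a$ landmarks, at most $2\max\{n,B\}$ entries;
\item each $R_l$ against at most the first $2^{l+2}$ landmarks, at most $8B$ entries per level;
\item $S$ against $R_b$, at most $4\max\{B,k\sqrt B\}$ entries.
\end{itemize}
There are at most $2+\log_2(kn/B)$ levels, and no choice depends on an observed distance.

\emph{The error.} Fix $u=u_i$, and let $r_t=(I-P_t)u$ and $E_t=\E\|r_t\|^2$. Subtracting from $r_t$ its component along $\psi_{J_{t+1}}$ shows that
\[
\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac13\ip{r_t}{\psi_{J_{t+1}}}^2 .
\]
As $J_{t+1}$ is uniform and independent of $r_t$, this gives $\E\frac1n\sum_j\ip{r_t}{\psi_j}^2\le3(E_t-E_{t+1})$. Let $W_l=\E\frac1n\sum_j\ip{(I-\Pi_l)u}{\psi_j}^2$, so that $W_{b+1}=0$. Averaging over $t_l$ and telescoping,
\[
\sum_{l=a}^b2^lW_l\le3\sum_{l=a}^b(E_{2^l}-E_{2^{l+1}})\le3\|u\|^2\le18 .
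\]
Given the projections, the bracket in the definition of $\hat\mu_i$ has mean $\frac1n\sum_jd_{ij}$, and its samples are independent. Its variance is thus at most $\sum_l\frac{2^l}{B}\cdot2(W_l+W_{l+1})\le54/B$. Finally, $n/(n-1)\le2$.
\end{proof}

Let $\Lambda=\log(n^2/\delta)$ and $\epsilon\le1$. We now have three ways to estimate each $\mu_i$, $i\in S$, within $\epsilon$ with probability at least $1-e^{-\Lambda}$:
\begin{enumerate}
\item evaluate the rows in full;
\item average $\lceil4\sigma^2/\epsilon^2\rceil$ random off-diagonal entries of each row;
\item use Lemma~\ref{lem:est} with $B=864/\epsilon^2$.
\end{enumerate}
In the last two cases we take the median of $\lceil8\Lambda\rceil$ independent repetitions. Each repetition is accurate with probability at least $\frac34$ by Chebyshev's inequality, and Hoeffding's inequality handles the median. Up to constants, the three costs are at most
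\[
p_1=kn,\qquad p_2=\Lambda\Big(n+\frac{k\sigma^2}{\epsilon^2}\Big),\qquad p_3=\Lambda\Big(n+\frac k\epsilon+\frac{\log(2+kn\epsilon^2)}{\epsilon^2}\Big).
\]
Algorithm~\ref{alg} uses the cheapest one within successive elimination \cite{emm}.

\begin{algorithm}[t]
\caption{\texttt{Med-cascade}}\label{alg}
\begin{algorithmic}[1]
\STATE $S\gets[n]$.
\FOR{$\epsilon=\sigma,\ \sigma/2,\ \sigma/4,\dots$}
\STATE Compute $p_1,p_2,p_3$ for $k=|S|$.
\IF{$p_1\le\min\{p_2,p_3\}$}
\STATE Evaluate the rows of $S$ in full and \textbf{return} the point of $S$ with the smallest $\mu_i$.
\ENDIF
\STATE Obtain $\hat\mu_i$, $i\in S$, by method 2 if $p_2\le p_3$ and by method 3 otherwise.
\STATE $S\gets\{i\in S:\hat\mu_i\le\min_{j\in S}\hat\mu_j+2\epsilon\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
On every dataset of negative type, with probability at least $1-\delta$, \texttt{Med-cascade} succeeds within $O(H\log^2n\,\log(n/\delta))$ evaluations, where $H$ is given by \eqref{eq:H}.
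\end{theorem}

The algorithm does not need to know the gaps. If $\sigma$ is constant and all nonzero gaps are near $n^{-1/2}$, the bound of \texttt{Med-dit} is quadratic while $H=O(n^{3/2})$.

\begin{remark}
We count distance evaluations only. The algorithm also computes one pseudo-inverse per level, and we make no claim about its practical speed.
\end{remark}

\begin{proof}
The algorithm stops once $\epsilon\le\sigma/n$, so it has $O(\log n)$ iterations and forms at most $n^2$ estimates. With probability at least $1-\delta$ all of them are accurate. In that case no medoid is discarded, and every survivor of an iteration has gap at most $4\epsilon$.

The first iteration costs $O(n\Lambda)$, and an iteration with $k=1$ costs at most $n$. Any other iteration starts with $k\ge2$ points whose gaps are at most $8\epsilon$. Hence $\epsilon\ge\Delta_k/8$, and $\min\{p_1,p_2,p_3\}=O(H\Lambda\log n)$.
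\end{proof}

\begin{theorem}\label{thm:unif}
Consider data of negative type.
\begin{enumerate}
\item[(a)] For each fixed $\delta>0$, there is an algorithm that succeeds within $O(n^{4/3})$ evaluations with probability at least $1-\delta$, both in the uniform model and on evenly spread data.
\item[(b)] In the uniform model, \texttt{Med-cascade} with $\sigma=1$ and $\delta=1/n$ succeeds within $O\big(n^{4/3}(\log n\,\log\log n)^{1/3}\big)$ evaluations with probability at least $1-2/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We eliminate by rank, as in sequential halving \cite{kks}. A \emph{cut} estimates the surviving points with mean squared error at most $s^2$ and keeps the $K$ smallest estimates. A point with gap $\Delta$ ties or beats the medoid with probability at most $4s^2/\Delta^2$. By Markov's inequality and \eqref{eq:spread},
\begin{equation}\label{eq:cut}
\Prb(\text{the cut discards the medoid})=O(ns/K).
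\end{equation}

Let $K_t=\min\{n,2^t\lceil Cn^{1/3}\rceil\}$ for a large constant $C$. Going down from the largest $t$ with $K_t<n$ to $t=0$, cut from $K_{t+1}$ to $K_t$ points using Lemma~\ref{lem:est} with $B=2^{-t}n^{4/3}$. Then evaluate the remaining $K_0$ rows in full.

Cut $t$ fails with probability $O(2^{-t/2}/C)$, and these sum to at most $\delta$ for large $C$. For this $C$, cut $t$ costs $O\big(2^{t/2}n+(t+1)2^{-t}n^{4/3}\big)$. Since $2^t\le n^{2/3}$, the total is $O(n^{4/3})$.

(b) With probability at least $1-n^{-2}$ we have $\mu^*\le c_0+O(n^{-1}\log n)$. By Chernoff's bound, with probability at least $1-1/n$, only $O(n\epsilon+\log n)$ points have gap at most $8\epsilon$, for every $\epsilon$ that the algorithm may use. When all estimates are accurate, this bounds $k$.

Put $\epsilon_*=(\Lambda\log\Lambda/n^2)^{1/3}$. For $\epsilon\ge\epsilon_*$ we have $p_3=O(\Lambda n+\Lambda\epsilon^{-2}\log(2+n^2\epsilon^3))$. For $\epsilon<\epsilon_*$ we have $p_1=O(n^2\epsilon+n\log n)$. Each range sums to $O(n^2\epsilon_*+n\log^2n)$.
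\end{proof}

\section{LOWER BOUNDS}\label{sec:lb}

The next two theorems apply to all randomized algorithms, with no limit on adaptivity or computation. Their implied constants are absolute.

\begin{theorem}\label{thm:lb}
Fix $\sigma\in(0,1]$ and any numbers $0<\Delta_2\le\dots\le\Delta_n\le\sigma/80$. Consider the datasets whose rows have standard deviation at most $\sigma$ and whose $k$-th smallest gap is at least $\Delta_k$ for each $k\ge2$. If an algorithm succeeds within $T$ evaluations with probability at least $0.99$ on each of them, then $T=\Omega(H)$. This remains true if the datasets are restricted to any one of the Euclidean, $\ell_1$ and cosine distances.
\end{theorem}

\begin{theorem}\label{thm:lbunif}
Let $n^{-2}\le\delta\le0.01$. There is a random dataset, realizable under both the $\ell_1$ and the cosine distance, whose average distances are i.i.d.\ uniform on $[0.92,0.95]$ and which has the following property. If an algorithm succeeds on it within $T$ evaluations with probability at least $1-\delta$, then
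\[
T=\Omega\big(n^{4/3}\log^{1/3}(1/\delta)\big).
\]
\end{theorem}

Theorem~\ref{thm:lb} matches Theorem~\ref{thm:ub} up to logarithmic factors. Its restriction on $\Delta_n$ is harmless, since gaps above $\sigma/80$ contribute only $O(n)$ to $H$. Theorem~\ref{thm:lbunif} matches Theorem~\ref{thm:unif}(a) up to a constant. At the confidence level of \texttt{Med-dit}, it matches Theorem~\ref{thm:unif}(b) up to a factor $(\log\log n)^{1/3}$.

In the proofs we stop the algorithm after $T$ evaluations and make it output some point. As we bound the average error over a random input, we may also fix its coins.

\subsection{Finding the Largest Hidden Cluster}

\begin{lemma}\label{lem:urn}
Two urns hold $L$ balls each, of which $L/2+g$ and $L/2+g'$ are marked, where $g,g'\in[0,L/8]$. For $\tau\le L/4$, the Kullback--Leibler divergence between the laws of their first $\tau$ draws without replacement is at most $32\tau(g-g')^2/L^2$.
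\end{lemma}

\begin{proof}
After any common history, each urn retains at least $L/4$ marked and $L/8$ unmarked balls. If $p$ and $q$ are the probabilities that the next ball is marked, the divergence of that draw is at most $(p-q)^2/(q(1-q))\le(g-g')^2/(\frac L4\cdot\frac L8)$. Apply the chain rule.
\end{proof}

We now describe the hidden clusters. Take $k$ candidates and $kL$ references, with $L$ a multiple of $8$. Divide the references uniformly at random into \emph{classes} $1,\dots,k$ of size $L$. Given a \emph{surplus} $g_i$, mark a uniformly random set of $L/2+g_i$ references in class $i$. These references and candidate $i$ form one cluster. The unmarked references of class $i$ form another.

\begin{lemma}\label{lem:hidden}
Let $k\ge10$, $1\le h\le L/8$ and $1\le\tau\le L/4$ be integers, and put $\kappa=32\tau h^2/L^2$. Under $\Prb_0$, let the surpluses be i.i.d.\ from some law on $\{0,\dots,h-1\}$. Let $\Prb_i$ be the same except that $g_i=h$. If an algorithm asks at most $k^2\tau/40000$ questions of the form ``are these two points in the same cluster?'', then
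\[
\frac1k\sum_{i=1}^k\Prb_i(\text{the output is not candidate }i)\ge\tfrac13e^{-2\kappa}.
\]
\end{lemma}

\begin{proof}
Regard candidate $i$ as a marked member of class $i$. Call a question a \emph{hit} if its two points lie in the same class. We strengthen the oracle: it says whether the question is a hit, and on a hit it announces the class and the marks of both points. A reference is \emph{exposed} once it has been in a hit. A hit is \emph{fresh} if it exposes a new reference.

We first show that few references are exposed. Let $T$ be the bound on the number of questions and let $F=\lceil k\tau/40\rceil$. The transcript up to the $F$-th fresh hit is determined by the times of the fresh hits and their announcements. Indeed, any other question either involves an unexposed reference and is a miss, or involves two points whose classes and marks are known.

Any $v\le2F\le kL/2$ specified references have specified classes with probability at most $(2/k)^v$. So the probability of such a transcript is at most a product with one factor $2/k$ per exposed reference. A hit that exposes one reference has $2$ possible announcements, of total weight $4/k$. A hit that exposes two has $4k$ possible announcements, of total weight $16/k$. Summing over transcripts and using $T\le kF/1000$,
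\[
\Prb_0(\text{at least $F$ fresh hits})\le\binom TF\Big(\frac{16}k\Big)^F\le\Big(\frac{16eT}{kF}\Big)^F\le0.05 .
\]

With fewer than $F$ fresh hits, at most $k\tau/20$ references are exposed. Then at most $k/20$ classes have more than $\tau$ exposed references. Let $\mathcal E_i$ be the event that class $i$ has at most $\tau$ exposed references and that the output is not candidate $i$. We obtain
\[
p\triangleq\frac1k\sum_i\Prb_0(\mathcal E_i)\ge1-0.05-0.05-\frac1k\ge0.8 .
\]

Whether a question is a hit depends only on the classes. We may therefore generate the marks of each class in order of exposure, by drawing from an urn. The event $\mathcal E_i$ is determined by the classes, the other urns, and the first $\tau$ draws from urn $i$. These three are independent, and only the last has different laws under $\Prb_0$ and $\Prb_i$.

Let $q=\frac1k\sum_i\Prb_i(\mathcal E_i)$. Lemma~\ref{lem:urn}, data processing and convexity of the divergence give
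\[
\kappa\ge\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\ge p\log(1/q)-\log2 .
\]
Hence $q\ge2^{-5/4}e^{-5\kappa/4}\ge\frac13e^{-2\kappa}$.
\end{proof}

\subsection{Arbitrary Gaps}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $k\ge2$, write $\Delta=\Delta_k$, and let
\[
Q_1=\min\{kn,\ k\sigma^2/\Delta^2,\ k/\Delta\},\qquad Q_2=\min\{kn,\ k\sigma^2/\Delta^2,\ 1/\Delta^2\}.
\]
The $k$-th minimum in \eqref{eq:H} is at most $Q_1+Q_2$, and $Q_1\ge n$ when $k=n$. So it suffices to show $T=\Omega(Q_1)$ and $T=\Omega(Q_2)$ for every $k$.

Both constructions use Example~\ref{ex:two} with at most $k$ candidates, all of which have gap exactly $\Delta$ except for the medoid. The references have gaps at least $\sigma/40\ge\Delta_n$. These datasets thus belong to the class in the theorem, under all three distances. Points that we do not assign to a cluster are singletons.

\emph{The bound $Q_1$.} Take $k'=\min\{k,\lfloor n/2\rfloor\}$ candidates, and $m$ clusters of $s$ references each, where
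\[
m=\Big\lfloor\min\Big\{\frac n2,\ \frac1{16\Delta},\ \frac{\sigma^2}{6400\Delta^2}\Big\}\Big\rfloor\ge1,\qquad s=\Big\lfloor\frac n{2m}\Big\rfloor .
\]
Let a random candidate join a random one of these clusters, and set $\eta=\Delta(n-1)/s\le4m\Delta$. Then $\eta\le\frac14$ and $\eta^2s/(n-1)\le4m\Delta^2\le\sigma^2/1600$, so \eqref{eq:adm} holds.

Consider the run on the dataset in which no candidate has joined. Each evaluation tests at most one of the $k'm$ pairs of a candidate and a cluster. Unless the true pair is tested, the actual run is identical. The success probability is therefore at most $T/(k'm)+1/k'$, and $T\ge0.49k'm=\Omega(Q_1)$.

\emph{The bound $Q_2$.} Let $C=2560$. If $Q_2\le Ck/\Delta$ then $Q_2\le CQ_1$, and we already know that $T=\Omega(n)$. So assume that $Q_2>Ck/\Delta$ and $Q_2>Cn$. As $Q_2\le\min\{kn,1/\Delta^2\}$, it follows that
\[
k\ge C,\qquad \sqrt{Q_2}\ge Ck,\qquad n\ge C^2k .
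\]
Use the hidden clusters with one random surplus equal to $h$ and all others zero, where
\[
L=8\Big\lfloor\frac n{16k}\Big\rfloor,\qquad h=\Big\lceil\frac{40n}{\sqrt{Q_2}}\Big\rceil,\qquad \eta=\frac{\Delta(n-1)}h,\qquad \tau=\Big\lfloor\frac{L^2}{32h^2}\Big\rfloor .
\]
Then $n/(4k)\le L\le n/(2k)$ and $\eta\le\Delta\sqrt{Q_2}/40\le\min\{1,\sigma\sqrt k\}/40$. So \eqref{eq:adm} holds with $s=L$.

Since $h\le80n/\sqrt{Q_2}$, we have $L/h\ge\sqrt{Q_2}/(320k)\ge8$. Thus $h\le L/8$, $\tau\ge1$ and $\tau=\Omega(Q_2/k^2)$. Also $h^2\ge n/k\ge L$, so $\tau\le L/4$. Lemma~\ref{lem:hidden} now applies with $\kappa\le1$, because evaluating \eqref{eq:cluster} reveals only whether two points share a cluster. As $e^{-2}/3>0.01$, we conclude that $T>k^2\tau/40000=\Omega(Q_2)$.
\end{proof}

\subsection{The Uniform Model}

Here the weights $a_i$ in \eqref{eq:cluster} must be tuned to produce prescribed average distances. We have to check that the tuning does not give the clusters away.

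\begin{proof}[Proof of Theorem~\ref{thm:lbunif}]
Let $c_0=0.92$, $c_1=0.95$, $\eta=c_1-c_0$ and $\beta=\eta/(n-1)$. Put
\[
h=\Big\lfloor\Big(\frac{n\log(1/\delta)}{12800}\Big)^{1/3}\Big\rfloor,\qquad L=8\Big\lfloor\frac n{800h}\Big\rfloor,\qquad\tau=\frac L4 .
\]
Then $n/(200h)\le L\le n/(100h)$ and $h\le L/8$. Moreover $\kappa=8h^2/L\le\frac18\log(1/\delta)$.

\emph{The dataset.} Draw $\mu_1,\dots,\mu_n$ i.i.d.\ uniform on $[c_0,c_1]$. The candidates are the points with $\mu_i<c_0+(h+1)\beta$, and their surpluses are
\[
g_i=h-\lfloor(\mu_i-c_0)/\beta\rfloor .
\]
The number $k$ of candidates lies in $[0.9h,1.1h]$ with probability $1-o(1)$. When it does, build the hidden clusters, using the first $kL$ non-candidates as references and leaving the other points as singletons. Otherwise let every point be a singleton.

Let $z_i=\mu_i+\beta\cdot(\text{number of cluster-mates of }i)$, so that $y_i\triangleq1-z_i\in[0.04,0.08]$. We choose $a\in[0,\frac12]^n$, as a function of $z$ alone, such that
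\begin{equation}\label{eq:tune}
a_i\sum_{j\ne i}a_j=(n-1)y_i\qquad\text{for all }i .
\end{equation}
To do so, for $\theta\in[0.1,1]$ let $a_i(\theta)$ be the smaller root of $a(\theta(n-1)-a)=(n-1)y_i$. Uniformly, $a_i(\theta)=(1+o(1))y_i/\theta$. Thus $\sum_ia_i(\theta)-\theta(n-1)$ is positive at $\theta=0.1$ and negative at $\theta=1$. At its smallest zero \eqref{eq:tune} holds. There $\theta^2=(1+o(1))\frac1n\sum_iy_i$, and so $a_i\le0.4+o(1)$.

By \eqref{eq:tune}, the distances \eqref{eq:cluster} have averages exactly $\mu_1,\dots,\mu_n$.

\emph{What $z$ reveals.} Condition on the set of candidates, with $k$ in the range above. Give this set and $z$ to the algorithm. An evaluation then reveals only whether two points share a cluster.

The surpluses are i.i.d.\ uniform on $\{0,\dots,h\}$. Given the clusters, the $z_i$ are independent. For a candidate, $z_i$ depends only on the fractional part of $(\mu_i-c_0)/\beta$, so its law does not depend on the clusters. The same holds for a singleton, where $z_i=\mu_i$.

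For a reference $j$, the value $z_j-\beta L/2$ is uniform on a translate of $I=[c_0+(h+1)\beta,c_1]$ by at most $(h+1)\beta$. All these translates contain the interval $I^\circ$ obtained by shortening $I$ by $(h+1)\beta$ at each end. Call $j$ \emph{leaky} if $z_j-\beta L/2\notin I^\circ$. Whatever the clusters are, the references are leaky independently, each with probability
\[
\rho=\frac{2(h+1)}{n-h-2},
\]
and for a reference that is not leaky, $z_j-\beta L/2$ is uniform on $I^\circ$.

Call a class \emph{spoiled} if it contains a leaky reference. Reveal the members and marks of every spoiled class. Given all that has been revealed, the $k'$ remaining classes are again distributed as hidden clusters, with i.i.d.\ uniform surpluses. Each class is spoiled with probability at most $L\rho\le0.03$. By Markov's inequality, with probability at least $0.9$ we have both $k\in[0.9h,1.1h]$ and $k'\ge k/2$.

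\emph{The error.} The surpluses are independent of which classes are spoiled. Given such $k$ and $k'$, the probability that exactly one class has surplus $h$, and that this class is unspoiled, is
\[
\frac{k'}{h+1}\Big(\frac h{h+1}\Big)^{k-1}\ge0.14 .
\]
On this event the candidate of that class is the unique medoid. The unspoiled classes then follow the uniform mixture of the laws $\Prb_i$ of Lemma~\ref{lem:hidden}. So if $T\le(0.45h)^2\tau/40000$, the algorithm errs with probability at least
\[
0.9\cdot0.14\cdot\tfrac13e^{-2\kappa}\ge0.04\,\delta^{1/4}>\delta .
\]
Hence $T=\Omega(h^2L)=\Omega(hn)$, which is the claim.
\end{proof}

\clearpage
\appendix
\begin{center}\textbf{\large Appendix}\end{center}

\section{Extension to a Limited Number of Batches}\label{app}

\begin{theorem}
On evenly spread data, the number of evaluations needed to succeed with probability $0.99$ is as stated in Table~\ref{tab}, with constants depending only on $r$. The lower bounds for negative type hold for each of the Euclidean, $\ell_1$ and cosine distances.
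\end{theorem}

The exponents for general metrics follow the pattern known for batched bandits \cite{perchet,gao}, and we adapt the argument used there. Every upper bound below is a sequence of cuts followed by a full evaluation of the surviving rows. By \eqref{eq:cut}, whose proof does not use negative type, the cuts succeed when the constant $C$ is large.

\subsection{Distances of Negative Type}

\textbf{Upper bounds.} One batch can evaluate everything. With two batches, use Lemma~\ref{lem:est} with $B=n$ and keep $\lceil C\sqrt n\rceil$ points. With three, first use $B=n^{2/3}$ and keep $\lceil Cn^{2/3}\rceil$ points. Then use $B=n^{4/3}\log^{-2/3}n$ and keep $\lceil C(n\log n)^{1/3}\rceil$ points. The unlimited case is Theorem~\ref{thm:unif}(a).

\medskip\noindent\textbf{Lower bounds.} Theorem~\ref{thm:lb}, with $\sigma=1$ and $\Delta_k=(k-1)/(100n)$, gives $\Omega(n^{4/3})$ at $k=\lceil n^{1/3}\rceil$. For one and two batches we use Example~\ref{ex:two} with $\sigma=1$ and $\eta=1/40$, and relabel the points uniformly at random. References have gap at least $1/40$, and each cluster-mate is worth $1/(40(n-1))$. Hence the datasets compared below are evenly spread.

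For one batch, take two candidates. The first has one cluster-mate, and the second has either none or two. These two datasets have different medoids and differ in three entries. The batch meets these entries with probability at most $3T/\binom n2$, so $T=\Omega(n^2)$.

For two batches, let $s=\lfloor\sqrt n/2\rfloor$. The dataset $D_0$ has a rival candidate with $s+1$ cluster-mates, $s$ singleton candidates, and $s$ clusters of $s$ references. The remaining points, at least $n/2$ of them, are singleton references.

Choose at random a singleton candidate $i$, one of the $s$ clusters, and two singleton references. In $D_1$, candidate $i$ joins the chosen cluster, and the rival is the medoid. In $D_2$, the two references join it too, and $i$ is the medoid.

Both datasets differ from $D_0$ in $O(s)$ entries. The first batch meets these with probability $O(Ts/n^2)$. If it does not, the second batch is the one chosen on $D_0$. An entry in which $D_1$ and $D_2$ differ joins a chosen reference to $i$, to the chosen cluster, or to the other chosen reference. Given $D_0$, a fixed entry has this form with probability $O(1/(ns))$. The outputs on $D_1$ and $D_2$ thus agree with probability $1-O(T/n^{3/2})$, so $T=\Omega(n^{3/2})$.

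\subsection{General Metrics}

Let $x=n^{1/(2-2^{1-r})}$ and $y_t=x^{2-2^{1-t}}$. Then $y_0=1$, $y_t=x\sqrt{y_{t-1}}$ and $y_r=n$.

\medskip\noindent\textbf{Upper bounds.} In batch $t<r$, sample $\lceil y_t\rceil$ entries of each surviving row and keep at most $\lceil Cn/\sqrt{y_t}\rceil$ points. Each of the $r$ batches costs $O(nx)$.

With unlimited batches, let $K_t=\min\{n,2^t\lceil C\sqrt n\rceil\}$, and cut from $K_{t+1}$ to $K_t$ points with $\lceil2^{-3t/2}n\rceil$ samples per row. Cut $t$ fails with probability $O(2^{-t/4}/C)$ and costs $O(C2^{-t/2}n^{3/2})$.

\medskip\noindent\textbf{Lower bounds.} Take $N=8\lfloor n/16\rfloor$ candidates and $N$ references. Candidates are at distance $\frac12$ from each other. A candidate with \emph{deficit} $f\in[0,N/8]$ is at distance $\frac34$ from a random set of $5N/8-f$ references, chosen independently for each candidate. All other distances are $1$.

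This is a metric, since all nonzero distances lie in $[\frac12,1]$. Non-candidates have gap at least $1/10$, and a unit of deficit raises an average distance by $1/(4(n-1))$. By a \emph{read} of a candidate we mean a new evaluation between it and a reference. Its reads are draws from an urn as in Lemma~\ref{lem:urn}, with $L=N$. The roles below are assigned to the candidates uniformly at random.

Let $\xi=1/(4r)$, $k_t=\lfloor N/(8\sqrt{y_t})\rfloor$ and $m_t=\lfloor\xi^2y_t\rfloor$. One candidate is \emph{special}, and one has deficit $1$. For $1\le t<r$, there are $k_t$ candidates with deficit $k_t$. All the rest have deficit $k_0=N/8$. Write $\Prb^f$ for the law when the special candidate has deficit $f$.

The special candidate is the medoid for $f=0$ and is not for $f=2$. Both datasets are evenly spread. Indeed, for $1\le t<r$ a candidate with deficit $k_t$ has rank at most $2k_t$ and gap at least $(k_t-1)/(4n)$, while deficit $k_0$ gives a gap above $1/100$.

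Suppose $T\le\xi^3Nx/32$. Let $\mathcal F_t$ be the event that $t$ is the first batch by whose end the special candidate has more than $m_t$ reads. Under $\Prb^{k_{t-1}}$, the special candidate is uniform among at least $k_{t-1}$ candidates with the same deficit. Its expected number of reads is therefore at most $T/k_{t-1}$, and
\[
\Prb^{k_{t-1}}(\mathcal F_t)\le\frac{T}{k_{t-1}\,\xi^2y_t}\le\frac{16T}{\xi^2Nx}\le\frac\xi2 .
\]
Batch $t$ is chosen before it is seen, so $\mathcal F_t$ depends on the special urn only through its first $m_{t-1}$ draws. By Lemma~\ref{lem:urn} and Pinsker's inequality, the laws of these draws for deficits $0$ and $k_{t-1}$ are within $\xi/2$ in total variation. Hence $\Prb^0(\mathcal F_t)\le\xi$.

Consider the event that the special candidate has at most $m_r\le N/4$ reads and is returned. It has probability at least $0.99-r\xi=0.74$ under $\Prb^0$, and at most $0.01$ under $\Prb^2$. By Lemma~\ref{lem:urn} and Pinsker's inequality these probabilities differ by $O(n^{-1/2})$, a contradiction. So $T=\Omega(nx)$.

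For unlimited batches, let $k=\lfloor\sqrt N/8\rfloor$. Take a special candidate, $k$ candidates with deficit $k$, and the rest with deficit $N/8$. Consider the event that the special candidate has at most $N/4$ reads and is not returned. By symmetry, its probability under $\Prb^k$ is at least $1-4T/(kN)-1/k$. Under $\Prb^0$ the dataset is evenly spread and the special candidate is the medoid, so the probability is at most $0.01$. The divergence in Lemma~\ref{lem:urn} is at most $8k^2/N\le1/8$, so the two probabilities differ by at most $1/4$. Hence $T=\Omega(kN)=\Omega(n^{3/2})$. \qed

\end{document}
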